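\documentclass[10pt]{article}
\usepackage[top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{aspt}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\res}{\operatorname{res}}
\allowdisplaybreaks
\title{Convergence of the diffusion map gain of the feedback particle filter on unbounded domains without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gain of the feedback particle filter can be computed from a fixed point equation for the diffusion map of the ensemble. On unbounded domains, outlying particles can make the spectral gap of this map arbitrarily small, and convergence of the gain has been an open question. We show that neither a spectral gap nor any tail decay is needed. For a fixed bandwidth $\epsilon$, any law not supported in a half-space and any integrable observation function, the mean field gain exists, and the gain computed from $N$ independent samples converges to it locally uniformly. If the law has a continuous positive density, the computed gain converges in measure to the exact gain as $\epsilon\to0$ and $N\epsilon^{d/2}\to\infty$, with an extra logarithmic factor when $d=1$. For continuous drift and bounded continuous observation function, we deduce propagation of chaos, without a rate, for the filter with a fixed time step, for every prior and every horizon. In continuous time, with Lipschitz coefficients, bounded observation function and no Stratonovich term, the $N$ particle system is globally well-posed, but propagation of chaos fails for a prior with very heavy tails.
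\end{abstract}

\noindent{\bf Keywords.} nonlinear filtering, diffusion maps, Poisson equation, graph Laplacian, propagation of chaos\\
\noindent{\bf AMS(MOS) subject classifications.} 60G35, 65C35, 35J15, 60J05, 62M20

\section{Introduction}
Consider a signal $S_t\in\R^d$ and a scalar observation $Z_t$ satisfying
\begin{align*}
dS_t&=\cM(S_t)dt+dV_t,\\
dZ_t&=h(S_t)dt+dW_t,
\end{align*}
with independent Wiener processes $V$ and $W$. The feedback particle filter (FPF) \cite{YMM13} represents the conditional law of $S_t$ given the observations by that of the controlled process
\begin{equation}\label{eq:fpf}
d\tilde X_t=\cM(\tilde X_t)dt+d\tilde V_t+K(\tilde X_t,\rho_t)\Big(dZ_t-\frac{h(\tilde X_t)+\rho_t(h)}{2}dt\Big)+\frac12(K\cdot\nabla)K(\tilde X_t,\rho_t)dt.
\end{equation}
Here $\rho_t$ is the conditional density of $\tilde X_t$ and $\rho(f):=\int f\,d\rho$. The last term is called the Stratonovich term. The gain is $K(\cdot,\rho)=\nabla\phi$, where
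\begin{equation}\label{eq:poisson}
-\nabla\cdot(\rho\nabla\phi)=(h-\rho(h))\rho .
\end{equation}
The FPF uses no importance weights and contains the ensemble Kalman-Bucy filter as its constant gain approximation; see \cite{PRS21,TM23}. Its main difficulty is that (\ref{eq:poisson}) has to be solved from samples of $\rho$. The usual theory for this equation rests on a Poincar\'e inequality \cite{LMMR15}. Numerical approaches include Galerkin methods, analysed recently in \cite{WSL26}, and the algorithm of Taghvaei, Mehta and Meyn \cite{TMM20}, which is built on diffusion maps \cite{CL06}. The latter is the subject of this article.

\subsection{The diffusion map approximation of the gain}
Let $g_\epsilon(x,y):=\exp(-|x-y|^2/4\epsilon)$. For a probability measure $\mu$ on $\R^d$ define
\[
q(x):=\int g_\epsilon(x,y)\mu(dy),\quad \nu:=\frac{\mu}{\sqrt q},\quad s(x):=\int g_\epsilon(x,y)\nu(dy),\quad p(x,dy):=\frac{g_\epsilon(x,y)\nu(dy)}{s(x)}.
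\]
The diffusion map is the Markov operator $Tu(x):=\int u(y)p(x,dy)$. It is reversible with respect to $\pi:=n\mu$, where $n:=s/\sqrt q$, since
\[
\gamma(dx,dy):=\pi(dx)p(x,dy)=g_\epsilon(x,y)\nu(dx)\nu(dy)
\]
is symmetric. We do not normalise $\pi$, and we write $\hat f:=\pi(f)/\pi(1)$. The algorithm replaces (\ref{eq:poisson}) by the fixed point equation
\begin{equation}\label{eq:fixed}
\phi=T\phi+\epsilon(h-\hat h),
\end{equation}
whose $L$th iterate, started from zero, is $\phi^L:=\epsilon\sum_{l=0}^{L-1}T^l(h-\hat h)$. With $m(x):=\int y\,p(x,dy)$, put
\begin{equation}\label{eq:gain}
\cD u(x):=\nabla Tu(x)=\frac1{2\epsilon}\int(y-m(x))u(y)p(x,dy),\qquad K^L_\epsilon(\cdot,\mu):=\cD(\phi^L+\epsilon h).
\end{equation}
Note that $\cD$ vanishes on constants. For an empirical measure $\rho^N=\frac1N\sum_i\delta_{X^i}$, the operator $T$ acts on the particles as a stochastic matrix with positive entries. Then $\phi^L$ converges to an exact solution $\phi^\infty$ of (\ref{eq:fixed}), and $K_\epsilon:=K_\epsilon^\infty$ is the gain of \cite{TMM20}. For such measures we always allow $L=\infty$.

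\subsection{Problem statement}
In \cite{TMM20} the limit $\epsilon\to0$ is quantified for densities whose logarithm is a bounded smooth perturbation of a quadratic, and it is conjectured that this assumption can be relaxed. The limit $N\to\infty$ is treated there on compact domains. Pathiraja and Stannat \cite{PS21} study the particle system
\begin{equation}\label{eq:cont}
dX^i_t=\cM(X^i_t)dt+dV^i_t+K_\epsilon(X^i_t,\rho^N_t)\Big(dZ_t-\frac{h(X^i_t)+\rho^N_t(h)}2dt\Big).
\end{equation}
They bound the mean field gain for sufficiently strongly log-concave densities, prove well-posedness when $L$ is finite, and estimate the distance to a mean field process up to an $N$-dependent stopping time. They leave open the convergence of the fixed point equation on unbounded domains, the simultaneous limit $\epsilon\to0$, $N\to\infty$, well-posedness for $L=\infty$, and the mean field limit on arbitrary time intervals.

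These questions share one obstacle. The chain leaves a particle at distance $r$ from all the others with probability at most $N^2e^{-r^2/4\epsilon}$ per step. A single outlier can therefore make the spectral gap arbitrarily small and $\phi^\infty$ arbitrarily large.

Related work on graph Laplacians does not resolve this. Pointwise consistency is known on non-compact spaces \cite{HAL07}, but does not control the inverse operator. Convergence of spectra \cite{WR21} and of Poisson equations with measure data \cite{BCM24} is known, with rates, for densities bounded below on a compact domain. Sparse graphs are treated in \cite{BC22,AV23} for homogeneous point clouds in bounded domains. Our aim is to prove convergence of the gain on all of $\R^d$ with no information about the tails.

\subsection{Statement of the main results}
Throughout, $h$ is a Borel function and $C_b$ denotes the bounded continuous functions. We consider probability measures $\mu_N$ such that
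\begin{equation}\label{eq:conv}
\mu_N(f)\to\rho(f)\quad\text{and}\quad\mu_N(|h-f|)\to\rho(|h-f|)\qquad\text{for all }f\in C_b .
\end{equation}
For $h\in C_b$ this is weak convergence. For $h\in L^1(\rho)$ it holds almost surely for the empirical measures of an iid sequence with law $\rho$, by the law of large numbers for $(X^i,h(X^i))$.

\begin{theorem}\label{thm:fixed}
\textbf{Convergence at fixed bandwidth.} Let $\epsilon>0$, let $\rho$ be a probability measure whose support is not contained in any half-space, and let $h\in L^1(\rho)$.
\begin{enumerate}
\item[(i)] For $\mu=\rho$, the functions $\phi^L-T\phi^L(0)$ converge in $L^1_{loc}(\rho)$ to a function $\phi_\epsilon$ which solves (\ref{eq:fixed}) $\rho$-almost everywhere. The gain $K_\epsilon(\cdot,\rho):=\cD(\phi_\epsilon+\epsilon h)$ is smooth on $\R^d$, and $K^L_\epsilon(\cdot,\rho)\to K_\epsilon(\cdot,\rho)$ locally uniformly with all derivatives.
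\item[(ii)] If finitely supported measures $\mu_N$ satisfy (\ref{eq:conv}) and $L_N\to\infty$ in $\mathbb N\cup\{\infty\}$, then $K^{L_N}_\epsilon(\cdot,\mu_N)\to K_\epsilon(\cdot,\rho)$ locally uniformly with all derivatives.
\end{enumerate}
\end{theorem}

To let $\epsilon\to0$ we need the exact gain in similar generality. For every continuous positive density $\rho$ and every $h\in L^1(\rho)$, Lemma \ref{lem:exact} singles out a distributional solution of (\ref{eq:poisson}), and $K(\cdot,\rho)$ will denote its gradient. It is the usual solution whenever one with $\nabla\phi\in L^2(\rho)$ exists. We consider $\epsilon_N>0$ and $L_N\in\mathbb N\cup\{\infty\}$ with
\begin{equation}\label{eq:regime}
\epsilon_N\to0,\qquad L_N\epsilon_N\to\infty,\qquad
\begin{cases}N\epsilon_N^{d/2}\to\infty&\text{if }d\ge2,\\ N\epsilon_N^{1/2}/\log N\to\infty&\text{if }d=1.\end{cases}
\end{equation}

\begin{theorem}\label{thm:joint}
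\textbf{Convergence to the exact gain.} Let $\rho$ be a continuous, strictly positive density on $\R^d$, and assume (\ref{eq:regime}). For each $N$ let $X^1,\dots,X^N$ be independent. Suppose that either
\begin{enumerate}
\item[(a)] each $X^i$ has density $\rho$, and $h\in L^1(\rho)$; or
\item[(b)] the $X^i$ have densities whose average converges to $\rho$ locally uniformly, and $h\in C_b$.
\end{enumerate}
Then
\begin{equation}\label{eq:joint}
\E\Big[\frac1N\sum_{i=1}^N1\wedge\big|K^{L_N}_{\epsilon_N}(X^i,\rho^N)-K(X^i,\rho)\big|\Big]\to0 .
\end{equation}
Moreover, for every $h\in L^1(\rho)$, $K_\epsilon(\cdot,\rho)\to K(\cdot,\rho)$ in $\rho$-measure as $\epsilon\to0$.
\end{theorem}

This is our principal result. It covers Gaussian mixtures, heavy tails and densities with infinitely many modes. For $d\ge2$ it asks only that the number of particles in a typical kernel window diverges, however slowly. The number of iterations it requires does not depend on the mixing time of $T$. The truncation in (\ref{eq:joint}) cannot simply be dropped: for the Cauchy density and $h=\tanh$, the exact gain grows linearly and is not $\rho$-integrable.

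We next consider the filter with a time step $\tau>0$. Given observation increments $\Delta Z_k$, independent $\Delta V^i_k\sim N(0,\tau I)$ and iid initial conditions $X^i_0$ independent of them, set
\begin{equation}\label{eq:scheme}
\begin{aligned}
Y^i_k&=X^i_k+\tau\cM(X^i_k)+\Delta V^i_k,\\
X^i_{k+1}&=Y^i_k+K_k(Y^i_k)\Big(\Delta Z_k-\tau\frac{h(Y^i_k)+\rho^N_k(h)}2\Big)+\frac{\alpha\tau}2(K_k\cdot\nabla)K_k(Y^i_k),
\end{aligned}
\end{equation}
where $\rho^N_k=\frac1N\sum_i\delta_{Y^i_k}$, $K_k=K^{L_N}_{\epsilon_N}(\cdot,\rho^N_k)$ and $\alpha\in\{0,1\}$. The mean field copies $(\bar X^i_k,\bar Y^i_k)$ use the same initial conditions and noise. They follow (\ref{eq:scheme}) with $\rho^N_k$ replaced by the law $\bar\rho_k$ of $\bar Y^i_k$, and with $K_k$ replaced by a gain $\bar K_k$.

\begin{theorem}\label{thm:poc}
\textbf{Propagation of chaos for a fixed time step.} Let $\cM$ be continuous and $h\in C_b$. Let the prior, $\tau>0$ and the numbers $\Delta Z_k$ be arbitrary. Suppose that either
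\begin{enumerate}
\item[(i)] $\epsilon_N=\epsilon$ is fixed, $L_N\to\infty$, $\alpha\in\{0,1\}$ and $\bar K_k=K_\epsilon(\cdot,\bar\rho_k)$; or
\item[(ii)] (\ref{eq:regime}) holds, $\alpha=0$ and $\bar K_k=K(\cdot,\bar\rho_k)$.
\end{enumerate}
Then the mean field recursion is well defined for all $k$, and for every $k_0$
\[
\E\Big[\frac1N\sum_{i=1}^N1\wedge\max_{k\le k_0}|X^i_k-\bar X^i_k|\Big]\to0 .
\]
\end{theorem}

The coupling is the one used for the ensemble Kalman filter in \cite{LMT11}; see \cite{JBHM26} for quantitative results on other transport ensemble filters. The last result shows that the time step is essential if all priors are to be covered.

\begin{theorem}\label{thm:cont}
\textbf{The finite $N$ system in continuous time.} Let $\epsilon>0$ and $L=\infty$.
\begin{enumerate}
\item[(i)] If $\cM$ and $h$ are globally Lipschitz and $h$ is bounded, then (\ref{eq:cont}) has a unique strong solution for all times.
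\item[(ii)] Let $d=1$, $\cM=0$ and $h=\tanh$. Let the $X_0^i$ be iid with a positive density $\rho_0$ such that $\int_{-\infty}^0|x|\rho_0\,dx<\infty$ and $\int_x^\infty\rho_0=1/\log\log x$ for large $x$. Then for all $R,t_0>0$,
\[
\mathbb P\big(\rho^N_t([-R,R])=0\text{ for some }t\le t_0\big)\to1 .
\]
In particular the laws of $X^1$ are not tight on $C([0,t_0])$, so trajectorial propagation of chaos fails on every time interval.
\end{enumerate}
\end{theorem}

The proofs treat (\ref{eq:fixed}) as an electrical network, in the sense of \cite{DS84}. However large the potential becomes, the current across each of its levels is at most the total source. In addition, the Gaussian kernel centred at $x$ is dominated by the kernels centred at points surrounding $x$. Together these facts bound the gain locally by the $L^1$ norm of the source, so remote parts of the ensemble matter only through the source they carry. The use of truncations for $L^1$ data goes back to Boccardo and Gallou\"et \cite{BG89}. Our compactness argument uses transport maps as in \cite{GS16} and difference quotients as in \cite{BBM01}. Solvability of the Poisson equation for a single positive recurrent chain is classical, see e.g.\ \cite{GM96}; what we need in addition are estimates that are uniform in the measure and the bandwidth.

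Several questions remain. We obtain no rates of convergence. We do not let $\tau\to0$, and so make no claim about the distance of (\ref{eq:scheme}) from the true posterior. The mean field limit of (\ref{eq:cont}) with $L=\infty$ and a light-tailed prior is not settled here.

Section \ref{sec:analytic} contains the basic estimates and the proof of Theorem \ref{thm:fixed}. Sections \ref{sec:joint}, \ref{sec:poc} and \ref{sec:cont} prove the other three theorems in turn. The lemmas of Section \ref{sec:joint} are proved in the appendices.

\section{Analytic properties of $K_\epsilon(x,\mu)$}\label{sec:analytic}
We write $B_R$ for the closed ball of radius $R$ about the origin, and
\[
z:=\frac{y-x}{\sqrt{2\epsilon}},\qquad[u]:=u(y)-u(x),\qquad A:=\frac{I-T}{\epsilon},\qquad\cE(u,v):=\frac1{2\epsilon}\int[u][v]\,d\gamma,
\]
with $\cE(u):=\cE(u,u)$. Objects built from $\mu_N$ carry the subscript $N$. By the symmetry of $\gamma$,
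\begin{equation}\label{eq:weak}
\cE(u,v)=\pi(vAu)\qquad\text{for }u\in L^1(\pi)\text{ and bounded }v.
\end{equation}

\begin{lemma}\label{lem:univ}
\textbf{Bounds valid for every measure.} There is a constant $C_d$, depending only on $d$, such that for all $\mu$, $\epsilon$ and $x$,
\begin{equation}\label{eq:univ}
n(x)\int e^{|z|^2/6}p(x,dy)\le C_d .
\end{equation}
In particular $\pi\le C_d\mu$ and $s\le C_d$. Also $\pi(1)\le1$, $\mu\le\nu$, and $\nu(Q)\le C_d$ for every cube $Q$ of side $\sqrt\epsilon$.
\end{lemma}
\begin{proof}
On such a cube $e^{-d/4}\mu(Q)\le q\le1$. Hence $\mu\le\nu$ and $\nu(Q)\le\int_Qq^{-1}d\mu\le e^{d/4}$. The left side of (\ref{eq:univ}) equals $q(x)^{-1/2}\int g_\epsilon(x,y)^{2/3}q(y)^{-1/2}\mu(dy)$. By the Cauchy-Schwarz inequality its square is at most
\[
\int\frac{g_\epsilon(x,y)^{1/3}}{q(y)}\mu(dy)\le e^{d/4}\sum_Q\sup_{y\in Q}g_\epsilon(x,y)^{1/3},
\]
where the sum runs over a grid of such cubes. This is bounded in terms of $d$. Finally, $(q(x)q(y))^{-1/2}\le\frac12(q(x)^{-1}+q(y)^{-1})$ gives $\pi(1)\le1$.
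\end{proof}

\begin{lemma}\label{lem:flux}
\textbf{Current across a level.} For $u\in L^1(\pi)$ and $a\in\R$,
\[
\int_{\{u(x)\le a<u(y)\}}[u]\,d\gamma\le\frac\epsilon2\|Au\|_{L^1(\pi)} .
\]
\end{lemma}
\begin{proof}
By (\ref{eq:weak}) with $v=1_{\{u>a\}}$, the left side equals $\epsilon\pi(vAu)$. Now use $\pi(Au)=0$.
\end{proof}

Given $R>0$, choose finitely many points $x_j$ whose convex hull contains $B_{R+2}$. Let $U_j$ be the open unit ball about $x_j$, and put
\[
g_j(y):=\inf_{x'\in U_j}g_\epsilon(x',y),\qquad G:=\sum_jg_j,\qquad R':=\max_j(|x_j|+1)^2 .
\]
For each $y$ there is a $j$ with $x_j\cdot y\ge(R+2)|y|$. For $x\in B_R$ and $x'\in U_j$ we then have $(x'-x)\cdot y\ge|y|$, and so $|x-y|^2-|x'-y|^2\ge2|y|-R'$. Therefore
\begin{equation}\label{eq:shield}
g_\epsilon(x,y)\le e^{(R'-2|y|)/4\epsilon}\,G(y)\qquad\text{for all }x\in B_R,\ y\in\R^d,\ \epsilon>0.
\end{equation}

\begin{lemma}\label{lem:stab}
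\textbf{Local bound on the gain.} Suppose $\mu(U_j)\ge\beta>0$ for all $j$. Then for all $u\in L^1(\pi)$ and $k\ge0$,
\[
\int|u-Tu(0)|\,G\,d\nu+\|\cD u\|_{C^k(B_R)}\le C\|Au\|_{L^1(\pi)},
\]
where $C$ depends on $d,\epsilon,k,R,\beta$ and the points $x_j$, but not otherwise on $\mu$.
\end{lemma}
\begin{proof}
Write $F:=\|Au\|_{L^1(\pi)}$, and let $a_j$ be a median of $u$ under $\mu(\cdot\,|\,U_j)$. For $x\in U_j$ we have $\gamma(dx,dy)\ge\mu(dx)g_j(y)\nu(dy)$. Restricting the integral in Lemma \ref{lem:flux} to $x\in U_j$ gives $\beta\int(u-a_j)^+g_j\,d\nu\le\epsilon F$. The same applies to $-u$, so
\[
\int|u-a_j|\,g_j\,d\nu\le2\epsilon F/\beta .
\]
Each $g_j$ is bounded below on $U_1$ and $\nu(U_1)\ge\beta$, whence $|a_j-a_1|\le CF$. Since $\int g_j\,d\nu\le s(x_j)\le C_d$, we obtain $\int|u-a_1|G\,d\nu\le CF$. Now
\[
Tu(x)-a_1=\frac1{s(x)}\int g_\epsilon(x,y)(u(y)-a_1)\nu(dy).
\]
On $B_R$ we have $s(x)\ge\int_{U_1}g_\epsilon(x,y)\mu(dy)\ge1/C$. By (\ref{eq:shield}), each $x$-derivative of $g_\epsilon(x,y)$ is bounded there by $CG(y)$. Thus $\|Tu-a_1\|_{C^{k+1}(B_R)}\le CF$, and both bounds follow.
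\end{proof}

It remains to control the iteration. Define the residual
\[
\res(L,\mu):=\|A\phi^L-(h-\hat h)\|_{L^1(\pi)}=\|T^L(h-\hat h)\|_{L^1(\pi)},
\]
with $\res(\infty,\mu)=0$ for finitely supported $\mu$.

\begin{lemma}\label{lem:iter}
\textbf{Residual of the iteration.} If $h\in L^1(\mu)$, then $\res(L,\mu)\to0$ as $L\to\infty$. For $f\in C_b$, the function $v:=T^L(f-\hat f)$ satisfies
\[
\pi(v)=0,\quad\|v\|_\infty\le2\|f\|_\infty,\quad\cE(v)\le\frac{\|f\|^2_\infty}{L\epsilon},\quad\res(L,\mu)\le\pi(|v|)+2C_d\,\mu(|h-f|).
\]
\end{lemma}
\begin{proof}
The operator $T$ is a contraction on each $L^r(\pi)$. On $L^2(\pi)$ it is self-adjoint, and its spectrum lies in $[0,1]$ because the Gaussian kernel is positive definite. Its fixed points are constant, since $\gamma$ is equivalent to $\mu\otimes\mu$. The spectral theorem gives $v\to0$ in $L^2(\pi)$ as $L\to\infty$. It also gives the energy bound, as $\lambda^{2L}(1-\lambda)\le1/L$ on $[0,1]$. The last inequality follows from the $L^1$ contraction and Lemma \ref{lem:univ}. It implies the first claim because $C_b$ is dense in $L^1(\mu)$.
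\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}
The convex hull of the support of $\rho$ is $\R^d$. For each $R$ we can therefore take the points $x_j$ in the support. Lemma \ref{lem:stab} then applies, with one constant, to $\rho$ and to $\mu_N$ for all large $N$.

(i) By Lemma \ref{lem:iter}, $A\phi^L\to h-\hat h$ in $L^1(\pi)$. By Lemma \ref{lem:stab}, $u_L:=\phi^L-T\phi^L(0)$ is Cauchy in $L^1(G\nu)$ for every $R$. Call the limit $\phi_\epsilon$. By (\ref{eq:shield}), $Tu_L\to T\phi_\epsilon$ locally uniformly with all derivatives, and $Th$ is smooth by Lemma \ref{lem:stab}. Passing to the limit in $u_L-Tu_L=\epsilon A\phi^L$ gives (\ref{eq:fixed}).

(ii) We first show that $\res(L_N,\mu_N)\to0$. Fix $f\in C_b$ and let $v_N$ be as in Lemma \ref{lem:iter}, so that $\cE_N(v_N)\to0$. On each bounded set, $\gamma_N\ge c\,\mu_N\otimes\mu_N$ with $c>0$ independent of $N$. As the $v_N$ are uniformly bounded and the $\mu_N$ are tight, $\int[v_N]^2d(\mu_N\otimes\mu_N)\to0$. The same holds with $\pi_N$ in place of $\mu_N$. Since $\pi_N(v_N)=0$ and $\pi_N(1)$ is bounded below, $\pi_N(v_N^2)\to0$. The claim follows from (\ref{eq:conv}) on letting $f$ approach $h$ in $L^1(\rho)$.

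Given $\eta>0$, choose $\psi\in C_b$ with $\|A\psi-(h-\hat h)\|_{L^1(\pi)}<\eta$. This is possible because $A$ is bounded on $L^1(\pi)$, so it suffices to approximate some $\phi^L$.

We have $q_N\to q$ locally uniformly. By tightness, $q_N(y)\ge\frac12e^{-(|y|+r)^2/4\epsilon}$ for some $r$ and all $N$. Hence $g_\epsilon(x,y)q_N(y)^{-1/2}$ and each of its $x$-derivatives converge uniformly on $B_R\times\R^d$ to bounded continuous functions. It follows that $n_N\to n$ and $A_N\psi\to A\psi$, boundedly and locally uniformly. Approximating $h$ by functions in $C_b$ and using (\ref{eq:conv}), we obtain
\[
\hat h_N\to\hat h,\qquad\cD_N(\psi+\epsilon h)\to\cD(\psi+\epsilon h)\text{ in }C^k(B_R),\qquad\limsup_N\|A_N\psi-(h-\hat h_N)\|_{L^1(\pi_N)}\le\eta .
\]
Finally write
\[
K^{L_N}_\epsilon(\cdot,\mu_N)-K_\epsilon(\cdot,\rho)=\cD_N(\phi_N^{L_N}-\psi)+(\cD_N-\cD)(\psi+\epsilon h)+\lim_{L\to\infty}\cD(\psi-\phi^L).
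\]
By Lemma \ref{lem:stab}, the first and third terms are at most $C\eta+o(1)$ in $C^k(B_R)$. Since $\eta$ is arbitrary, this proves (ii).\qed

\section{The simultaneous limit $\epsilon\to0$, $N\to\infty$}\label{sec:joint}
Here $\rho$ is a continuous positive density and $h\in L^1(\rho)$. We again compare the solution with a smooth approximate solution $\psi$. The constant in Lemma \ref{lem:stab} degenerates as $\epsilon\to0$, and (\ref{eq:regime}) is too weak for pointwise control of $A_N\psi$. We therefore use the equation only against bounded test functions of bounded energy.

\subsection{Intermediate results}
Let $\cE_0(u,v):=\int\nabla u\cdot\nabla v\,\rho\,dx$ and $\cH:=\{u\in H^1_{loc}:\cE_0(u)<\infty\}$. The defect of $\psi\in\cH$ is
\[
\mathsf d(\psi):=\sup\Big\{\big|\cE_0(\psi,v)-\rho\big((h-\rho(h))v\big)\big|:\ v\in\cH,\ \|v\|_\infty+\cE_0(v)^{1/2}\le1\Big\}.
\]
The first lemma defines the exact gain. Its proof is in Appendix \ref{app:exact}.

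\begin{lemma}\label{lem:exact}
There are $\psi_j\in C_c^\infty$ with $\mathsf d(\psi_j)\to0$. There is a unique $K=K(\cdot,\rho)\in L^1_{loc}$ such that, for suitable constants $C_R$,
\[
\|K-\nabla\psi\|_{L^1(B_R)}\le C_R\,\mathsf d(\psi)\qquad\text{for all }\psi\in\cH,\ R>0 .
\]
It is the gradient of a distributional solution of (\ref{eq:poisson}). If (\ref{eq:poisson}) has a solution in $\cH$, then $K$ is its gradient. If $d=1$, then $\rho(x)K(x)=\int_x^\infty(h-\rho(h))\rho\,dy$.
\end{lemma}

We next isolate what is needed from the samples. Partition $\R^d$ into a grid of cubes $Q$ of side $\ell_N$. Call $Q$ \emph{good} if $\mu_N(Q)\ge\rho(Q)/2$. Let $Q^*$ be a good cube whose centre is nearest to that of $Q$, so that $Q^*=Q$ for good cubes. For $x\in Q$, let $\ell_Nr_N(x)$ be the distance between the two centres, and let $\rho^\square_N(x):=\mu_N(Q)/\ell_N^d$. Write $\tilde g_\epsilon$ for $g_\epsilon$ normalised to unit integral, and put $\kappa_N:=\tilde g_{2\epsilon_N}*\mu_N$.

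\begin{aspt}\label{ass:cloud}
We have $\epsilon_N\to0$ and $\ell_N/\sqrt{\epsilon_N}\to0$, (\ref{eq:conv}) holds, and for every $R$
\begin{equation}\label{eq:cloud}
\int_{\R^d}|\rho^\square_N-\rho|\,dx+\int_{B_R}|\kappa_N-\rho|^2dx+\int_{B_R}\big(e^{r_N^2}-1\big)dx\to0 .
\end{equation}
\end{aspt}

\begin{lemma}\label{lem:sample}
In the setting of Theorem \ref{thm:joint}, there are $\ell_N$ with $\ell_N/\sqrt{\epsilon_N}\to0$ such that (\ref{eq:cloud}) holds in probability for $\mu_N=\rho^N$.
\end{lemma}

This is proved in Appendix \ref{app:sample}. The remaining three lemmas are deterministic. The first two are proved in Appendix \ref{app:compact}. We write $\cN$ for the standard normal density on $\R^d$.

\begin{lemma}\label{lem:local}
Under Assumption \ref{ass:cloud}, for every polynomial $f$,
\[
\int\Big|n_N(x)\int f(z)p_N(x,dy)-\int f\cN\,dz\Big|\,\mu_N(dx)\to0 .
\]
\end{lemma}

\begin{lemma}\label{lem:compact}
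Under Assumption \ref{ass:cloud}, suppose that $\|v_N\|_\infty+\cE_N(v_N)$ is bounded. Then there are a subsequence and a $v\in\cH$ such that, along the subsequence,
\begin{gather*}
\|v\|_\infty\le\liminf\|v_N\|_\infty,\qquad\cE_0(v)\le\liminf\cE_N(v_N),\\
\mu_N\big(F(\cdot,v_N)\big)\to\rho\big(F(\cdot,v)\big),\qquad\cE_N(\psi,v_N)\to\cE_0(\psi,v)
\end{gather*}
for all $F\in C_b(\R^{d+1})$ and $\psi\in C_c^\infty$.
\end{lemma}

The last lemma takes the place of Lemma \ref{lem:stab}, and is proved in Appendix \ref{app:small}. Let $\theta_k(w):=(-k)\vee(w\wedge k)$.

\begin{lemma}\label{lem:small}
Under Assumption \ref{ass:cloud}, suppose that $w_N\in L^1(\pi_N)$ has $\mu_N$-median zero and that $\cE_N(w_N,\theta_1(w_N))\to0$. Then $\mu_N(1\wedge|\cD_Nw_N|)\to0$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:joint}}
First let $\mu_N$ be a deterministic sequence satisfying Assumption \ref{ass:cloud}, and let $L_N\epsilon_N\to\infty$. Put $\Phi_N:=\phi_N^{L_N}$ and $K^N:=K^{L_N}_{\epsilon_N}(\cdot,\mu_N)$. With $\psi_j$ from Lemma \ref{lem:exact}, we claim that
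\begin{equation}\label{eq:claim}
\lim_{j\to\infty}\limsup_{N\to\infty}\mu_N\big(1\wedge|K^N-\nabla\psi_j|\big)=0 .
\end{equation}

\emph{Step 1: the source and the residual.} Lemmas \ref{lem:univ} and \ref{lem:local} give $n_N\le C_d$ and $\mu_N(|n_N-1|)\to0$. Approximating $h$ by functions in $C_b$, we find $\hat h_N\to\rho(h)$ and, in the situation of Lemma \ref{lem:compact},
\begin{equation}\label{eq:source}
\pi_N\big((h-\hat h_N)v_N\big)\to\rho\big((h-\rho(h))v\big).
\end{equation}
For $f\in C_b$, the functions $v_N$ of Lemma \ref{lem:iter} have vanishing energy and $\pi_N$-mean zero. Each of their limits in Lemma \ref{lem:compact} is therefore the constant zero, so $\pi_N(|v_N|)\to0$. Letting $f$ approach $h$ shows that $\res(L_N,\mu_N)\to0$.

\emph{Step 2: the difference has small truncated energy.} Let $\delta_j:=\mathsf d(\psi_j)+1/j$, and consider $j$ with $\delta_j\le1/2$. Let $w_{N,j}$ be $\Phi_N-\psi_j$ minus a $\mu_N$-median of this function. By (\ref{eq:weak}), for bounded $v$,
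\[
|\cE_N(w_{N,j},v)|\le\big|\pi_N((h-\hat h_N)v)-\cE_N(\psi_j,v)\big|+\res(L_N,\mu_N)\|v\|_\infty .
\]
For fixed $j$ and all large $N$, it follows that
\[
|\cE_N(w_{N,j},v)|\le\delta_j\big(\|v\|_\infty+\cE_N(v)^{1/2}\big)\qquad\text{for all bounded }v .
\]
Indeed, Lemma \ref{lem:compact} and (\ref{eq:source}), applied to a normalised sequence of counterexamples, would give $\mathsf d(\psi_j)\ge\delta_j$. Take $v=\theta_1(w_{N,j})$. Since $[v]^2\le[w_{N,j}][v]$, we have $\cE_N(v)\le\frac12(1+\cE_N(v)^{1/2})$, so $\cE_N(v)\le1$. Hence
\begin{equation}\label{eq:trunc}
0\le\cE_N\big(w_{N,j},\theta_1(w_{N,j})\big)\le2\delta_j\qquad\text{for large }N.
\end{equation}

\emph{Step 3: the remaining part of the gain.} On the set $\{n_N\ge1/2\}$, whose $\mu_N$-measure tends to one, (\ref{eq:univ}) bounds every moment of $z$ under $p_N(x,\cdot)$. There Taylor's formula gives
\[
\cD_N\psi_j(x)=\operatorname{Cov}_{p_N(x,\cdot)}(z)\,\nabla\psi_j(x)+O(\sqrt{\epsilon_N}),
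\]
and the covariance tends to the identity in $\mu_N$-measure by Lemma \ref{lem:local}. By (\ref{eq:univ}) and the symmetry of $\gamma_N$,
\[
\int_{\{n_N\ge1/2\}}|\cD_N(\epsilon_Nh)|\,d\mu_N\le C\sqrt{\epsilon_N}\int(1+|z|)|h(y)|\,d\gamma_N\le C\sqrt{\epsilon_N}\,\mu_N(|h|)\to0 .
\]
So, for fixed $j$, $K^N-\nabla\psi_j-\cD_Nw_{N,j}\to0$ in $\mu_N$-measure. If (\ref{eq:claim}) failed, we could choose $j_k\to\infty$ and $N_k\to\infty$ along which (\ref{eq:trunc}) holds and $\mu_{N_k}(1\wedge|\cD_{N_k}w_{N_k,j_k}|)$ stays away from zero. This contradicts Lemma \ref{lem:small}.

\emph{Step 4: random samples.} Now let $\mu_N=\rho^N$. In case (a) we may take the samples from a single iid sequence, so (\ref{eq:conv}) holds almost surely. In case (b), (\ref{eq:conv}) is a consequence of (\ref{eq:cloud}). In both cases the average density converges to $\rho$ in $L^1$, so Chebyshev's inequality gives, for every $j$,
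\[
\rho^N(1\wedge|K-\nabla\psi_j|)\to\rho(1\wedge|K-\nabla\psi_j|)\quad\text{in probability}.
\]
The right side tends to zero as $j\to\infty$, by Lemma \ref{lem:exact}. By Lemma \ref{lem:sample}, every subsequence has a further subsequence along which these limits and Assumption \ref{ass:cloud} hold almost surely. Along it, (\ref{eq:claim}) yields $\rho^N(1\wedge|K^N-K|)\to0$ almost surely. Dominated convergence gives (\ref{eq:joint}).

For the last assertion, take any $\epsilon_N\to0$, and put $\mu_N=\rho$ and $\ell_N=\epsilon_N$. All cubes are good and Assumption \ref{ass:cloud} holds. By Theorem \ref{thm:fixed}(i) we can choose finite $L_N$ so large that $L_N\epsilon_N\to\infty$ and $K^N-K_{\epsilon_N}(\cdot,\rho)\to0$ in $\rho$-measure. Now apply (\ref{eq:claim}).\qed

\section{Propagation of chaos}\label{sec:poc}
We prove Theorem \ref{thm:poc}. Each $\bar\rho_k$ is a convolution with $N(0,\tau I)$, so it has a smooth positive density. Hence $\bar K_k$ is defined by Theorem \ref{thm:fixed} or Lemma \ref{lem:exact}, and the mean field recursion continues indefinitely. In case (i), $\bar K_k$ is smooth. In case (ii), equation (\ref{eq:poisson}) has smooth coefficients and a locally bounded right side. Interior elliptic regularity gives $\phi\in W^{2,r}_{loc}$ for all $r<\infty$, so $\bar K_k$ has a continuous version, which we use.

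By exchangeability it suffices to show that $X^1_k\to\bar X^1_k$ in probability for each $k$. This is trivial for $k=0$; assume it for some $k$. Then $Y^1_k\to\bar Y^1_k$ in probability. By the law of large numbers for the mean field copies, the empirical measure $\lambda_N$ of the points $X^i_k+\tau\cM(X^i_k)$ converges weakly in probability to the law of $\bar X^1_k+\tau\cM(\bar X^1_k)$. Likewise $\rho^N_k\to\bar\rho_k$. Arguing along subsequences, we may assume that these limits hold almost surely.

In case (i), Theorem \ref{thm:fixed}(ii) shows that $K_k\to\bar K_k$ and $\nabla K_k\to\nabla\bar K_k$ locally uniformly. We can thus pass to the limit in (\ref{eq:scheme}).

In case (ii), condition on all initial values and all $\Delta V^i_l$ with $l<k$. The $Y^i_k$ are then independent, and the average of their densities is $\lambda_N*N(0,\tau I)$. This converges to $\bar\rho_k$ locally uniformly. Theorem \ref{thm:joint}(b), dominated convergence and exchangeability give $K_k(Y^1_k)-\bar K_k(Y^1_k)\to0$ in probability. Since $\bar K_k$ is continuous, we can again pass to the limit in (\ref{eq:scheme}). This completes the induction.\qed

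\section{The $N$ particle process in continuous time}\label{sec:cont}
Write $g_{ij}=g_\epsilon(X^i,X^j)$, $\gamma_{ij}=g_{ij}/\big(N^2\sqrt{q(X^i)q(X^j)}\big)$, $\pi_i=\sum_j\gamma_{ij}$ and $T_{ij}=\gamma_{ij}/\pi_i$. Let $\Phi_i,m_i,K_i$ be the values of $\phi^\infty,m,K_\epsilon(\cdot,\rho^N)$ at $X^i$, and let $u_i:=\Phi_i+\epsilon h(X^i)$. Since $1/N\le q(X^i)\le1$,
\begin{equation}\label{eq:matrix}
N^{-2}g_{ij}\le\gamma_{ij}\le N^{-1}g_{ij},\qquad N^{-2}\le\pi_i\le1 .
\end{equation}
Lemma \ref{lem:flux}, applied to $\pm\phi^\infty$ at the levels $\pm\Phi_i$, gives
\begin{equation}\label{eq:edge}
\sum_j\gamma_{ij}|\Phi_j-\Phi_i|\le2\epsilon\|h\|_\infty,\qquad\text{and hence}\qquad\sum_jT_{ij}|u_j-u_i|\le4\epsilon N^2\|h\|_\infty .
\end{equation}

\subsection{Proof of Theorem \ref{thm:cont}(i)}
By (\ref{eq:gain}),
\begin{equation}\label{eq:Ki}
K_i=\frac1{2\epsilon}\sum_jT_{ij}(X^j-m_i)(u_j-u_i).
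\end{equation}
With (\ref{eq:edge}) this yields a bound that does not involve $\epsilon$:
\begin{equation}\label{eq:linear}
|K_i|\le2N^2\|h\|_\infty\max_{j,k}|X^j-X^k| .
\end{equation}
The matrix $T$ is smooth in the positions and has positive entries. So $\Phi$ is obtained from $(h(X^j))_j$ by a matrix that depends smoothly on the positions. The coefficients of (\ref{eq:cont}) are therefore locally Lipschitz, and of linear growth by (\ref{eq:linear}). As $h(S_t)$ is bounded, the standard existence and uniqueness theorem applies.\qed

\subsection{Proof of Theorem \ref{thm:cont}(ii)}
The idea is that one very distant particle gives an enormous gain to whichever particles are currently closest to it. These then sweep up the rest of the ensemble.

By Girsanov's theorem we may assume that $Z$ is a Wiener process on $[0,1]$, independent of the $V^i$ and $X^i_0$. The change of measure does not depend on $N$, so it preserves statements that hold with probability tending to one. Label the particles so that $D:=X^N_0$ is the largest, and put
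\[
H:=N\vee\max_{i<N}|X^i_0|,\qquad a:=-\min_iX^i_0,\qquad b_t:=\max_{i<N}X^i_t .
\]
With probability tending to one, the values of $1/\log\log x$ at the two largest samples are the two smallest of $N$ independent uniform variables, and $a\le N$. Hence $\log D/\log H\to\infty$ in probability. Also $a\to\infty$ in probability. We condition on initial values with $D\ge H^{100}$ and $a\ge2$, and take $N$ large. Let $\sigma$ be the first time at which one of the following holds:
\begin{equation}\label{eq:stop}
b_t\le2-a,\qquad|\min_iX^i_t+a|\ge1,\qquad|X^N_t-D|\ge D/2,\qquad b_t\ge H^5,\qquad t=H^{-50}.
\end{equation}
We show that, with probability tending to one, none of the last four holds at $\sigma$. Then no particle lies in $(2-a,D/2)$ at time $\sigma\le N^{-50}$, which proves the result.

\emph{The gains before $\sigma$.} The covariance of two nondecreasing functions is nonnegative, so by (\ref{eq:gain}) $T$ preserves monotonicity. Hence $\phi^\infty$ is nondecreasing, $K_i\ge0$, and the currents $J_i:=\gamma_{iN}(\Phi_N-\Phi_i)/\epsilon$ are nonnegative. Some particle is negative, so (\ref{eq:fixed}) and (\ref{eq:matrix}) give
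\[
\sum_{i<N}J_i=\pi_N\big(h(X^N)-\hat h\big)\ge\tfrac12N^{-4}.
\]
For $i<N$ we have $X^N-X^i\ge D/4$. Thus $T_{iN}\le Ne^{-D^2/64\epsilon}$ and $|m_i|\le2H^5$. Separating the term $j=N$ in (\ref{eq:Ki}) and using (\ref{eq:edge}) for the others, we find
\[
K_i=\frac{J_i(X^N-m_i)}{2\pi_i}+O(H^7),\qquad D/4\le X^N-m_i\le2D .
\]
Suppose that $X^i\le b-1$, and let $k<N$ be such that $X^k=b$. Applying (\ref{eq:edge}) to the pairs $(i,k)$ and $(k,N)$, and using $g_{ik}\ge g_{kN}$, we get
\[
J_i\le2\gamma_{iN}\big(\gamma_{ik}^{-1}+\gamma_{kN}^{-1}\big)\le4Ng_{iN}/g_{kN}\le4Ne^{-D/8\epsilon}.
\]
Consequently
\begin{equation}\label{eq:gains}
\sum_{i<N}K_i\ge H^{95},\qquad\text{while}\qquad K_i\le CH^7\quad\text{whenever }X^i\le b-1 .
\end{equation}

\emph{The second and third conditions.} For $i<N$ let $I^i_t:=\int_0^{t\wedge\sigma}1_{\{X^i\le b-1\}}dX^i$. Doob's inequality, (\ref{eq:gains}) and (\ref{eq:linear}) give
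\[
\E\sup_t|I^i_t|^2\le CH^{-36},\qquad\E\sup_{t\le\sigma}|X^N_t-D|^2\le CD^2H^{-46}.
\]
With probability tending to one, the third condition therefore fails and $\sup_t|I^i_t|<1/2$ for all $i<N$. Before $\sigma$, a particle below $1-a$ is also below $b-1$, so its increments there are those of $I^i$. Hence the particle started at $-a$ cannot reach $1-a$, and no particle can descend from $-a$ to $-a-1$. So the second condition fails too.

\emph{The fourth and fifth conditions.} Let $\Sigma_t:=\sum_{i<N}(X^i_t-X^i_0)$ and $M_t:=\int_0^{t\wedge\sigma}\sum_{i<N}K_i\,dZ$. Write $M_t=\mathsf B(\langle M\rangle_t)$ for a Wiener process $\mathsf B$. With probability tending to one,
\[
\min_{[0,H^6]}\mathsf B\le-4H^2,\qquad\max_{[0,H^6]}\mathsf B\le H^4,\qquad\sup_{t\le\sigma}\Big|\sum_{i<N}V^i_t\Big|\le1 .
\]
As $K_i\ge0$ and $|h|\le1$, the drift of $\Sigma$ up to time $t\le\sigma$ is at most $(t\langle M\rangle_t)^{1/2}$ in absolute value. Thus $|\Sigma_t-M_t|\le2$ as long as $t\le\sigma$ and $\langle M\rangle_t\le H^6$. Each summand of $\Sigma_t$ is at least $-3H$, so $M_t>-4H^2$ during this period. This forces $\langle M\rangle_\sigma<H^6$, and then $\sigma\le H^{-184}$ by (\ref{eq:gains}). Moreover $b_\sigma\le H+\Sigma_\sigma+3H^2<H^5$. So the last two conditions fail.\qed

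\appendix

\section{Proof of Lemma \ref{lem:exact}}\label{app:exact}
Since $\rho$ is locally bounded above and below, $\cE_0$ is a closed form on $\cH\cap L^2(\rho)$. Cutting off and mollifying shows that $C_c^\infty$ is dense in this domain. Let $A_0\ge0$ be the associated self-adjoint operator. Its kernel consists of the constants.

For bounded $f$ with $\rho(f)=0$, put $\psi_\lambda:=(\lambda+A_0)^{-1}f$. By the spectral theorem $\lambda\psi_\lambda\to0$ in $L^2(\rho)$ as $\lambda\downarrow0$, and
\[
\mathsf d(\psi_\lambda)\le\rho(|h-\rho(h)-f|)+\rho(|\lambda\psi_\lambda|).
\]
This can be made arbitrarily small. Approximating $\psi_\lambda$ by functions in $C_c^\infty$ gives the $\psi_j$.

Next we show that, if $w\in\cH$ satisfies $|\cE_0(w,v)|\le\delta(\|v\|_\infty+\cE_0(v)^{1/2})$ for all bounded $v\in\cH$, then
\begin{equation}\label{eq:BG}
\|\nabla w\|_{L^1(B_R)}\le C_R\,\delta .
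\end{equation}
The argument is that of \cite{BG89}. We may assume that $\delta=1$ and that $w$ has Lebesgue median zero on $B_R$. Taking $v=\theta_k(w)$ gives $\cE_0(v)\le k+\cE_0(v)^{1/2}$, so $\cE_0(v)\le3k$ for $k\ge1$. The Sobolev-Poincar\'e inequality on $B_R$, with some exponent $r>2$, yields $|B_R\cap\{|w|\ge k\}|\le Ck^{-r/2}$. By the Cauchy-Schwarz inequality,
\[
\int_{B_R\cap\{k\le|w|<2k\}}|\nabla w|\,dx\le Ck^{1/2-r/4}.
\]
Summing over $k=1,2,4,\dots$ and adding the region $\{|w|<1\}$ proves (\ref{eq:BG}).

Apply (\ref{eq:BG}) to $w=\psi-\psi_j$ with $\delta=\mathsf d(\psi)+\mathsf d(\psi_j)$. This shows that $\nabla\psi_j$ is Cauchy in $L^1_{loc}$ and that its limit $K$ satisfies the stated bound. The bound determines $K$ uniquely. As a limit of gradients, $K$ is a gradient. Moreover $\int K\cdot\nabla v\,\rho\,dx=\rho((h-\rho(h))v)$ for all smooth $v$ with compactly supported gradient. This gives (\ref{eq:poisson}) and the formula for $d=1$.

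Finally, let $\phi\in\cH$ solve (\ref{eq:poisson}). For bounded $v\in\cH$ we may test the equation with $\chi(\cdot/R)v$, where $\chi\in C_c^\infty$ equals one near the origin. Letting $R\to\infty$ gives $\mathsf d(\phi)=0$, so $K=\nabla\phi$.\qed

\section{Proof of Lemma \ref{lem:sample}}\label{app:sample}
Choose $\ell=\ell_N$ with $\ell/\sqrt{\epsilon_N}\to0$ and $N\ell^d\to\infty$, and with $N\ell/\log N\to\infty$ if $d=1$. The means of $\rho^\square_N$ and $\kappa_N$ converge to $\rho$ locally uniformly. On bounded sets their variances are $O(1/(N\ell^d))$ and $O(1/(N\epsilon_N^{d/2}))$. This handles the first two terms of (\ref{eq:cloud}), because convergence in $L^1_{loc}$ of probability densities to a probability density implies convergence in $L^1$.

Let $x\in B_R$ and let $1\le k\le1/\ell$ be an integer. If $r_N(x)\ge k$, then no cube with centre at distance less than $k\ell$ from the centre of the cube of $x$ is good. The union $U$ of these cubes satisfies $\rho(U)\ge c\ell^dk^d$ and, for large $N$, $\E\rho^N(U)\ge\frac34\rho(U)$. Chernoff's bound gives
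\[
\mathbb P(r_N(x)\ge k)\le\mathbb P\big(\rho^N(U)<\rho(U)/2\big)\le e^{-cN\ell^dk^d}.
\]
Only $O(\ell^{-d})=O(N)$ cubes meet $B_R$. If $d=1$, a union bound with $k=1$ shows that $r_N=0$ on $B_R$ with probability tending to one. If $d\ge2$, a union bound shows that $r_N\le1/\ell$ on $B_R$ with probability tending to one, and
\[
\E\int_{B_R}\big(e^{r_N^2}-1\big)1_{\{r_N\le1/\ell\}}\,dx\le C\sum_{k\ge1}e^{(k+1)^2-cN\ell^dk^d}\to0 .
\]
This proves the lemma.\qed

\section{Proofs of Lemmas \ref{lem:local} and \ref{lem:compact}}\label{app:compact}
We mostly drop the subscript $N$. Choose a measurable map $\Pi$ which sends each cube $Q$ into $Q^*$ and pushes normalised Lebesgue measure on $Q$ forward to $\mu(\cdot\,|\,Q^*)$. Then
\begin{equation}\label{eq:disp}
|\Pi x-x|\le\ell\,(r(x)+\sqrt d).
\end{equation}
By (\ref{eq:cloud}), $\ell^de^{r^2}$ is bounded on bounded sets, so $\Pi x-x\to0$ locally uniformly.

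Let $\cG$ be the union of the good cubes. As $r\ge1$ outside $\cG$, (\ref{eq:cloud}) gives $1_\cG\rho^\square\to\rho$ in $L^1$. The map $\Pi$ pushes $1_\cG\rho^\square dx$ forward to $1_\cG\mu$. Thus, for uniformly bounded measurable $b_N$,
\begin{equation}\label{eq:lift1}
\mu_N(b_N)=\int b_N(\Pi x)\rho(x)\,dx+o(1).
\end{equation}
In this appendix $z$ is an integration variable, and $x':=x+\sqrt{2\epsilon}\,z$. With $\tilde q:=\tilde g_\epsilon*\mu$ we have
\begin{equation}\label{eq:lift2}
\int_{\cG\times\cG}F\,d\gamma=\iint F(\Pi x,\Pi x')\Lambda_N(x,z)\,dx\,dz,
\end{equation}
where
\[
\Lambda_N(x,z):=\frac{(1_\cG\rho^\square)(x)\,(1_\cG\rho^\square)(x')}{\sqrt{\tilde q(\Pi x)\tilde q(\Pi x')}}\;\cN\Big(\frac{\Pi x'-\Pi x}{\sqrt{2\epsilon}}\Big).
\]
For $x,x'\in\cG$ the argument of $\cN$ is $z+o(1)$ uniformly, since $\ell/\sqrt\epsilon\to0$. For the same reason,
\[
\int_\cG|\tilde q(\Pi x)-\tilde g_\epsilon*\rho^\square(x)|\,dx\le\int\sup_{|b|\le2\sqrt d\ell}|\tilde g_\epsilon(x,b)-\tilde g_\epsilon(x,0)|\,dx\to0 .
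\]
Also $\tilde g_\epsilon*\rho^\square\to\rho$ in $L^1$. Hence $\Lambda_N\to\Lambda:=\rho(x)\cN(z)$ locally in measure. Lemma \ref{lem:univ} gives $\iint\Lambda_N\le\pi(1)\le1=\iint\Lambda$. Scheff\'e's argument therefore shows that
\begin{equation}\label{eq:Lambda}
\Lambda_N\to\Lambda\quad\text{in }L^1(\R^{2d}),\qquad\gamma\big((\cG\times\cG)^c\big)\to0 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $f$ be continuous with compact support, and let $|b_N|\le1$. By (\ref{eq:lift1})--(\ref{eq:Lambda}),
\[
\int b_N(x)f\Big(\frac{y-x}{\sqrt{2\epsilon}}\Big)d\gamma=\mu_N(b_N)\int f\cN\,dz+o(1).
\]
Taking for $b_N$ the sign of the difference in the lemma proves it for such $f$. The bound (\ref{eq:univ}) extends it to polynomials.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
Put $\bar v_N:=v_N\circ\Pi$ and $\xi_N(x,z):=(\bar v_N(x')-\bar v_N(x))/\sqrt{2\epsilon}$.

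\emph{Step 1: a bound on $\xi_N$, including on the cubes that are not good.} Fix $R$, let $\Omega:=B_R\times B_R$, and set $\omega:=e^{r^2/16}\sqrt\kappa$. From $|\Pi x-y|^2\ge\frac12|x-y|^2-|\Pi x-x|^2$ we get
\[
q(\Pi x)\le C\epsilon^{d/2}e^{|\Pi x-x|^2/4\epsilon}\kappa(x).
\]
For $(x,z)\in\Omega$ we also have $|\Pi x-\Pi x'|^2\le3(2\epsilon R^2+|\Pi x-x|^2+|\Pi x'-x'|^2)$. By (\ref{eq:disp}) and $\ell^2/\epsilon\to0$, it follows for large $N$ that
\[
\frac1{\omega(x)\omega(x')}\le C\epsilon^{d/2}\,\frac{g_\epsilon(\Pi x,\Pi x')}{\sqrt{q(\Pi x)q(\Pi x')}}\;e^{-r(x)^2/32}e^{-r(x')^2/32}\qquad\text{on }\Omega .
\]
The map $\Pi$ pushes $1_{B_{R+1}}e^{-r^2/32}dx$ forward to a measure bounded by $C\mu$. Indeed, the mass sent to a good cube is at most $\ell^d\sum_{k\in\mathbb Z^d}e^{-|k|^2/32}$, while each good cube in a bounded set has $\mu$-mass at least $c\ell^d$. Since $dz=(2\epsilon)^{-d/2}dx'$, we conclude that
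\[
\iint_\Omega\frac{\xi_N^2}{\omega(x)\omega(x')}\,dx\,dz\le C\cE_N(v_N).
\]
By (\ref{eq:cloud}) and H\"older's inequality, $\omega^2=e^{r^2/8}\kappa$ is bounded in $L^{4/3}_{loc}$. Hence $\sqrt{\omega(x)\omega(x')}$ is bounded in $L^{8/3}(\Omega)$, and $\xi_N$ is bounded in $L^{8/7}(\Omega)$.

\emph{Step 2: compactness.} Let $\chi\in C_c^\infty(B_1)$ have integral one. The functions $x\mapsto\int\bar v_N(x')\chi(z)dz$ have gradient $-\int\xi_N\nabla\chi\,dz$, and they differ from $\bar v_N$ by $\sqrt{2\epsilon}\int\xi_N\chi\,dz$. By Step 1 and Rellich's theorem, $\bar v_N\to v$ in $L^1_{loc}$ along a subsequence. This gives the bound on $\|v\|_\infty$ and, by (\ref{eq:lift1}), the convergence of $\mu_N(F(\cdot,v_N))$. Furthermore $\xi_N\to z\cdot\nabla v$ as distributions, and therefore weakly in $L^{8/7}_{loc}$.

\emph{Step 3: the energy.} By (\ref{eq:lift2}), $\iint\xi_N^2\Lambda_N\le\cE_N(v_N)$. Pass to a subsequence along which $\xi_N\sqrt{\Lambda_N}$ converges weakly in $L^2$ and $\Lambda_N\to\Lambda$ almost everywhere. Egorov's theorem identifies the weak limit as $(z\cdot\nabla v)\sqrt\Lambda$. Its squared norm is $\cE_0(v)$. So $v\in\cH$ and $\cE_0(v)\le\liminf\cE_N(v_N)$.

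For $\psi\in C_c^\infty$, the function $\zeta_N:=[\psi]/\sqrt{2\epsilon}$ is bounded in $L^4(\gamma)$ by (\ref{eq:univ}). By (\ref{eq:Lambda}) and H\"older's inequality, the complement of $\cG\times\cG$ contributes $o(1)$ to $\cE_N(\psi,v_N)$. The same two facts and Vitali's theorem give $\zeta_N(\Pi x,\Pi x')\sqrt{\Lambda_N}\to(z\cdot\nabla\psi)\sqrt\Lambda$ strongly in $L^2$. Pairing this with the weak limit above yields $\cE_N(\psi,v_N)\to\cE_0(\psi,v)$.
\end{proof}

\section{Proof of Lemma \ref{lem:small}}\label{app:small}
Write $w=w_N$, $v=\theta_1(w)$ and $e_N:=\cE_N(w,v)$. Then $\cE_N(v)\le e_N\to0$. Every limit of $v$ in Lemma \ref{lem:compact} is constant, and the constant is zero because $v$ has median zero. Hence $\mu_N(|w|>1/2)\to0$. Fix $R$ and let
\[
E:=\{x\in B_R:\ |w(x)|\le1/2,\ n(x)\ge1/2\}.
\]
By Lemma \ref{lem:local}, $\mu_N(B_R\setminus E)\to0$. Since the $\mu_N$ are tight, it suffices to show that the right side of
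\begin{equation}\label{eq:Dw}
\int_E|\cD w|\,d\mu\le\frac1\epsilon\int_{\{x\in E\}}|y-m(x)|\,|[w]|\,d\gamma
\end{equation}
tends to zero. For $x\in E$, (\ref{eq:univ}) gives $|y-m(x)|\le C\sqrt\epsilon(1+|z|)$. Whenever $|w(x)|\le1/2$, we have
\begin{equation}\label{eq:split}
|[w]|\le|[v]|+2[w][v].
\end{equation}
Indeed, $[w]=[v]$ if $|w(y)|\le1$, and $|[v]|\ge1/2$ otherwise.

Take $U_j$, $G$ and $R'$ as in (\ref{eq:shield}). By (\ref{eq:split}), the Cauchy-Schwarz inequality and (\ref{eq:univ}), the region $\{|y|\le R'\}$ contributes at most $C\cE_N(v)^{1/2}+Ce_N\to0$ to (\ref{eq:Dw}). By (\ref{eq:shield}), the region $\{|y|>R'\}$ contributes at most
\begin{equation}\label{eq:far}
\frac C\epsilon\,\nu(B_R)\,\sup_{r\ge R'}\big(re^{-r/4\epsilon}\big)\int(1+|w|)\,G\,d\nu .
\end{equation}
Lemma \ref{lem:univ} gives $\nu(B_R)\le C\epsilon^{-d/2}$. If $|w(x)|\le1/2$, then $1+|w(y)|\le3+2[w][v]$ by (\ref{eq:split}). Integrating this against $\gamma$ over such $x\in U_j$ gives
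\[
\mu_N\big(U_j\cap\{|w|\le1/2\}\big)\int(1+|w|)\,g_j\,d\nu\le3+4\epsilon e_N .
\]
The first factor has lower limit at least $\rho(U_j)>0$. The integral in (\ref{eq:far}) is therefore bounded, and (\ref{eq:far}) tends to zero.\qed

\end{document}
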